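# One Transformation for Every Accuracy: Matching Bounds for Projected Tensor-Tensor Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor SVDs built on tensor-tensor products give optimal compressed representations once a unitary transformation of the third mode is fixed. This transformation is often computed once from the data and reused at every truncation level. We determine the worst-case cost of this practice, up to absolute constants, for third-order tensors of every shape. Cost is measured by implicit rank, the number of stored singular triplets, and is compared with a unitary transformation tuned to the required accuracy.

For $n\times n\times n$ tensors, the mode-3 singular vectors lose a factor of exactly $n$ in the worst case. We construct tensors on which every invertible transformation loses a factor of order $n\log\log n/\log n$ at some accuracy, even when it is allowed any prescribed multiple of the optimal error. Conversely, every tensor has a unitary transformation that loses at most a factor of this order at all accuracies, with no increase in error. The latter is an existence result. The sharp lower bound uses tolerances that depend on $n$. A second example forces every unitary transformation to lose a factor of order $\sqrt n$ at one of two tolerances that do not.

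## 1. Introduction

Videos, hyperspectral images and simulation outputs are multiway arrays, and they are commonly stored as truncated tensor decompositions. The $\star_{\mathbf M}$-framework [2, 3] applies a matrix $\mathbf M$ along the third mode and truncates the SVDs of the resulting frontal slices. For unitary $\mathbf M$, these truncations satisfy an Eckart–Young theorem. Keegan and Newman [1] extended the theorem to projected products, which retain only $p$ rows of $\mathbf M$.

These optimality statements hold for a given transformation. The experiments in [1] fix a square matrix and then vary $p$ and the truncation. Their data-dependent choice is the matrix $\mathbf U_3$ of mode-3 singular vectors. It minimizes the projection error for all $p$ at once [1, Theorem 4.3], but it need not minimize the total error [1, Example 4.1].

This suggests looking for a better replacement for $\mathbf U_3$: one matrix, computed from the tensor, whose truncations are all nearly as good as those of any other transformation. Such a matrix would give the tensor SVD a basic feature of the matrix SVD, namely that a single factorization serves every accuracy. We determine how good such a replacement can be.

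### 1.1. Our Contributions

For an $n_1\times n_2\times n_3$ tensor, put $m=\min(n_1,n_2)$ and $n=n_3\ge2$. With logarithms to base 2, define

$$
\Phi(m,n)=\min\left\{m,\; n,\; \frac{n}{\log n}\,\log\Big(2+\frac{m\log n}{n}\Big)\right\}. \tag{1.1}
$$

We compare the implicit rank needed by one fixed transformation with the implicit rank needed by the best projected product for each accuracy. We prove four results about the worst-case ratio.

1. For $\mathbf U_3$, the ratio is exactly $\min(m,n)$ (Theorem 3.1).
2. For every $\lambda\ge1$, there is a real tensor on which every unitary transformation loses a factor of at least $\Phi(m,n)/480$, even when its error may be $\lambda$ times larger. If $n\le m^2/36$, this holds for every invertible transformation (Theorem 4.2).
3. Every tensor has a unitary transformation that loses a factor of $O(\Phi(m,n))$ with no increase in error (Theorem 5.1).
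4. Two tolerances that are independent of the dimensions can force every unitary transformation to lose a factor of order $\min(\sqrt m,n)$ (Theorem 4.3).

For cubic tensors, the optimal factor is therefore

$$
\Theta\!\left(\frac{n\log\log n}{\log n}\right).
$$

For no shape can a unitary replacement improve the worst case of $\mathbf U_3$ by more than $O(\log n/\log\log n)$. The lower bounds place no limit on the computation used to choose the transformation. The upper bound takes optimal approximations as input, and we do not claim that it can be computed efficiently.

### 1.2. Related Work

The closest work is [1], whose Example 4.1 is a $2\times2\times2$ tensor on which the squared error for $\mathbf U_3$ is $3/2$ times that for a Haar vector. The use of $\mathbf U_3$ and truncation by implicit rank both appear in [3]. Kong, Lu and Lin [5] learn a transformation for tensor completion, and Newman and Keegan [4] optimize one for a prescribed truncation rank. Mor [6] characterizes the transformations for which an Eckart–Young theorem holds, and Hoyos and Kileel [7] study SVDs over more general algebras. Recent software [8] takes the transformation and the tolerance as separate inputs. To our knowledge, none of these works bounds the cost of using one transformation at all accuracies.

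For other tensor formats, optimal approximations of different ranks need not be truncations of one decomposition [9, 10]. Fahrbach and Ghadiri [11] show that the approximation guarantee of the HOSVD is tight. Their bound concerns specific algorithms at one target rank, whereas ours concerns all choices of transformation. Our question is analogous to successive refinement in information theory [12], where the rate loss under squared error is bounded by an absolute constant [13].

The proofs borrow several standard tools. These are the link between Gaussian quadrature and eigenvalue problems [14], local orthogonalization as in Alpert's multiwavelets [15], rounding at a vertex of a polytope [16], and Kashin's theorem [17].

### 1.3. Outline of the Paper

Section 2 fixes notation. Section 3 defines competitive transformations and analyzes $\mathbf U_3$. Section 4 proves the lower bounds, and Section 5 constructs a transformation that matches the main one. Section 6 lists remaining questions.

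## 2. Background

We work over a fixed field $\mathbb F\in\{\mathbb R,\mathbb C\}$, and all results hold for both choices. Over $\mathbb R$, unitary means orthogonal. Tensors have size $n_1\times n_2\times n$, and

$$m=\min(n_1,n_2),\qquad N=\min(m,n).$$

We write $\odot$ for the entrywise product, $\oplus$ for the block diagonal sum, and $\|\mathbf w\|_0$ for the number of nonzero entries of $\mathbf w$.

For a tensor $\mathcal A$ and a vector $\mathbf w$ of length $n$, let

$$
\mathcal A[\mathbf w]=\sum_{i=1}^n w_i\,\mathcal A_{:,:,i}.
$$

If $\mathbf M$ has rows $\mathbf w_1^\top,\dots,\mathbf w_n^\top$, then the matrices $\mathcal A[\mathbf w_i]$ are the frontal slices of $\mathcal A\times_3\mathbf M$. We have $\|\mathcal A[\mathbf w]\|_F\le\|\mathcal A\|_F\|\mathbf w\|_2$. The sum of $\|\mathcal A[\mathbf w]\|_F^2$ over an orthonormal basis of a subspace does not depend on the basis. For the whole space, it equals $\|\mathcal A\|_F^2$.

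**Definition 2.1 (implicit rank and optimal errors).** For an invertible $\mathbf M$ with rows $\mathbf w_i^\top$, the implicit rank of $\mathcal B$ is

$$\rho_{\mathbf M}(\mathcal B)=\sum_{i=1}^n\operatorname{rank}\mathcal B[\mathbf w_i].$$

Given $\mathcal A$ and a real budget $\kappa\ge0$, put

$$
e_{\mathbf M}(\kappa)=\min_{\rho_{\mathbf M}(\mathcal B)\le\kappa}\|\mathcal A-\mathcal B\|_F,
\qquad
e_*(\kappa)=\min_{\mathbf M\text{ unitary}}e_{\mathbf M}(\kappa).
$$

For unitary $\mathbf M$, the first minimum is attained by keeping the $\lfloor\kappa\rfloor$ largest singular values among all transformed slices. The second minimum is attained by continuity and compactness.

These quantities describe the projected products of [1]. Let $\mathbf Q\in\mathbb F^{n\times p}$ have orthonormal columns. The $\star'_{\mathbf Q^H}$-SVD truncates all slices of $\mathcal A\times_3\mathbf Q^H$ to a common rank, while the $\star'_{\mathbf Q^H}$-SVDII allows different ranks. Either result is an approximation under the unitary matrix $[\mathbf Q\ \ \mathbf Q_\perp]^H$ whose last $n-p$ transformed slices vanish. Conversely, an approximation of implicit rank $\kappa$ uses at most $\kappa$ rows of a unitary matrix, and these rows define a projected product. Hence $e_*(\kappa)$ is the least SVDII error at implicit rank $\kappa$ over all $p$ and all $\mathbf Q$.

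The storage charged in [1] is $\kappa(n_1+n_2)+np$, where we may take $p\le\kappa$. If $n\le n_1+n_2$, as for all three datasets in [1], then ratios of implicit ranks and ratios of storage agree within a factor of two.

**Lemma 2.1 (Slices at Low Implicit Rank).** *Suppose $\rho_{\mathbf W}(\mathcal B)\le\kappa$ for some invertible $\mathbf W$. Then $\operatorname{rank}\mathcal B[\mathbf w]\le\kappa$ for all $\mathbf w$, and the kernel of $\mathbf w\mapsto\mathcal B[\mathbf w]$ has codimension at most $\kappa$.*

*Proof.* Every $\mathcal B[\mathbf w]$ is a linear combination of the slices of $\mathcal B\times_3\mathbf W$. Their ranks sum to at most $\kappa$, so at most $\kappa$ of them are nonzero. ∎

## 3. Competitive Transformations

We now define what it means for one transformation to serve every accuracy.

**Definition 3.1 (competitive transformation).** Let $R>0$ and $\lambda\ge1$. An invertible $\mathbf M$ is *$(R,\lambda)$-competitive* for $\mathcal A$ if

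$$
e_{\mathbf M}(R\kappa)\le\lambda\,e_*(\kappa)\qquad\text{for all integers }\kappa\ge1.
$$

The matrix $\mathbf M$ may depend on $\mathcal A$ in any way. At each budget it may use any subset of its rows and any distribution of ranks among them. For unitary $\mathbf M$, a lower bound on $R$ therefore applies to both decompositions of [1] with $\mathbf Q=\mathbf M_{1:p,:}^H$.

Upper bounds can be put in that form as well. If the rows of a unitary $\mathbf M$ are sorted by decreasing $\|\mathcal A[\mathbf w_i]\|_2$, then at every budget some optimal truncation uses an initial segment of the rows.

Let $\mathbf A_{(3)}$ be the matrix whose columns are the tubes of $\mathcal A$, and let $\mathbf U_3$ be an $n\times n$ matrix of its left singular vectors.

**Theorem 3.1 (Exact Factor for $\mathbf U_3$).** *The matrix $\mathbf U_3^H$ is $(N,1)$-competitive for every tensor. For every shape, there is a real tensor for which it is not $(R,\lambda)$-competitive for any $R<N$ and any $\lambda$.*

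*Proof.* Let $\mathcal B$ attain $e_*(\kappa)$. By Lemma 2.1, $\rho_{\mathbf M}(\mathcal B)\le n\kappa$ for every invertible $\mathbf M$. Thus every transformation is $(n,1)$-competitive.

The lemma also gives $\operatorname{rank}\mathbf B_{(3)}\le p:=\min(\kappa,n)$. Take $\mathbf Q=\mathbf U_3(:,1\!:\!p)$. By the matrix Eckart–Young theorem,

$$\|\mathcal A-\mathcal A\times_3\mathbf Q\mathbf Q^H\|_F\le\|\mathcal A-\mathcal B\|_F.$$

The projected tensor has implicit rank at most $mp$ under $\mathbf U_3^H$. Thus $\mathbf U_3^H$ is also $(m,1)$-competitive.

For the example, choose an invertible real $N\times N$ matrix $\mathbf X$ with

$$\mathbf X^\top\mathbf X=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1,\dots,N).$$

Let $\mathbf x_i$ be its columns. Set $\mathcal A_{:,:,i}=\mathbf x_i\mathbf x_i^\top$ for $i\le N$, and pad with zeros. The identity transformation shows that $e_*(N)=0$.

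The Gram matrix of the nonzero slices is the positive definite matrix $\mathbf D+\mathbf 1\mathbf 1^\top$, where $\mathbf D=\operatorname{diag}(i^2+2i)$. Suppose one of its eigenvectors $\mathbf u$ had a zero entry. That row of the eigenvalue equation would give $\mathbf 1^\top\mathbf u=0$. Then $\mathbf u$ would be an eigenvector of $\mathbf D$, hence a multiple of a coordinate vector, which contradicts $\mathbf 1^\top\mathbf u=0$.

Each of the $N$ nonzero slices of $\mathcal A\times_3\mathbf U_3^H$ has the form $\mathbf X\operatorname{diag}(\bar{\mathbf u})\mathbf X^\top$ for such an eigenvector, and so has rank $N$. Zero error therefore requires implicit rank $N^2$. ∎

## 4. Lower Bounds for All Transformations

Our construction starts from slices of the form $c_i\mathbf v(t_i)\mathbf v(t_i)^\top$, where $\mathbf v$ is a polynomial curve. Gaussian quadrature compresses such a sequence to a few rank-one slices, but the quadrature nodes change with the accuracy.

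We combine many such sequences so that every possible row $\mathbf w$ of a transformation is expensive at some accuracy. That accuracy is determined by $\|\mathbf w\|_0$. Only a few accuracies are needed to cover all values of $\|\mathbf w\|_0$, so many rows must be expensive at the same one.

Section 4.1 gives two dimension estimates, Section 4.2 builds the tensor, and Section 4.3 carries out the count. Section 4.4 treats tolerances that are independent of the dimensions.

### 4.1. Generic Rank Estimates

Dimensions in this subsection are dimensions of complex algebraic sets. For $\mathbf y=(y_0,\dots,y_{2d-2})$, let $\mathbf H(\mathbf y)=[y_{a+a'}]_{a,a'=0}^{d-1}$ be the associated Hankel matrix. The first lemma is classical, and we include a short proof.

**Lemma 4.1 (Low-Rank Hankel Matrices).** *For every integer $r\ge0$, the set $\{\mathbf y\in\mathbb C^{2d-1}:\operatorname{rank}\mathbf H(\mathbf y)\le r\}$ has dimension at most $2r$.*

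*Proof.* We may assume $r<d$. Let $\mathbf y\ne\mathbf 0$ have its first $r$ and last $r$ entries equal to zero, and let $y_a$ be its first nonzero entry. The antidiagonal containing $y_a$ has length $\min(a+1,2d-1-a)\ge r+1$. The square submatrix with this antidiagonal is antitriangular and nonsingular.

The set in the lemma is therefore an algebraic cone that meets a subspace of codimension $2r$ only at the origin. Its dimension is at most $2r$. ∎

**Lemma 4.2 (Avoidance under Row Scaling).** *Let $\Lambda:\mathbb C^{s\times t}\to\mathbb C^D$ be linear and onto, and let $Z\subset\mathbb C^D$ be an algebraic set of codimension greater than $s$. For almost every real $s\times t$ matrix $\mathbf C$,*

$$\Lambda(\operatorname{diag}(\mathbf w)\mathbf C)\notin Z\qquad\text{for all }\mathbf w\in(\mathbb C\setminus\{0\})^s.$$

*Proof.* The set $\Lambda^{-1}(Z)$ has dimension less than $st-s$. Every exceptional $\mathbf C$ lies in the image of $\mathbb C^s\times\Lambda^{-1}(Z)$ under the polynomial map $(\mathbf z,\mathbf C')\mapsto\operatorname{diag}(\mathbf z)\mathbf C'$. The Zariski closure of this image has dimension less than $st$, so a nonzero polynomial vanishes on it. The real zeros of that polynomial form a null set. ∎

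### 4.2. A Tensor with Many Scales

Assume $n\le m^2/36$, and let $b$ be an odd integer with $3\le b\le N/5$. Let $q$ be the largest odd integer with $bq\le N/5$. Then

$$N/15\le bq\le N/5. \tag{4.1}$$

Define the set of *levels*

$$\mathscr L=\{q\}\cup\{b^j:\ j\ge0,\ b^j<q\}.$$

Every level is odd, and the intervals $[\ell,b\ell]$ with $\ell\in\mathscr L$ cover $[1,bq]$. Moreover,

$$|\mathscr L|\le2+\log_bq\le\frac{2\log N}{\log b}. \tag{4.2}$$

Let $t_i=i/n$ and $\mathbf T=\operatorname{diag}(t_1,\dots,t_n)$. Let $\mathbf V_\ell\in\mathbb R^{\ell\times n}$ have entries $t_i^a$, with rows indexed by $0\le a<\ell$.

We need weight vectors that generate mutually orthogonal Krylov spaces and otherwise behave generically.

**Lemma 4.3 (Orthogonal Generic Weights).** *There are $\mathbf c_1,\dots,\mathbf c_{2b}\in\mathbb R^n$ with the following properties.*

*(a) $\mathbf c_r^\top\mathbf T^a\mathbf c_{r'}=0$ whenever $r\ne r'$ and $0\le a\le2q-2$.*

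*(b) For every $\ell\in\mathscr L$ and every $\mathbf w\in\mathbb C^n$ with $\ell\le\|\mathbf w\|_0\le b\ell$, the matrix*

$$
\mathbf F_\ell(\mathbf w)=\bigoplus_{r=1}^{2b}\mathbf H\big(\mathbf V_\ell(\mathbf w\odot\mathbf c_r)\big)
$$

*has rank at least $b\ell/2$.*

*Proof.* Write $\mathbf C=[\mathbf c_1\ \cdots\ \mathbf c_{2b}]$. Let $\Psi(\mathbf C)=\mathbf 0$ denote the equations in (a) with $r<r'$.

*Step 1: one solution of (a).* Let $\pi_0,\dots,\pi_{n-1}$ be the monic orthogonal polynomials for counting measure on $\{t_1,\dots,t_n\}$. Put $d_r=(r-1)(2q-1)$, which is less than $n$ by (4.1), and set $C^0_{ir}=\pi_{d_r}(t_i)$. If $r<r'$ and $a\le2q-2$, then $t^a\pi_{d_r}(t)$ has degree less than $d_{r'}$. Hence $\Psi(\mathbf C^0)=\mathbf 0$.

*Step 2: any $bq$ rows can be varied freely.* Fix $I\subset\{1,\dots,n\}$ with $|I|\le bq$. We claim that the Jacobian of $\Psi$ at $\mathbf C^0$, taken with respect to the entries in rows outside $I$, has full row rank.

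A linear dependence among its rows consists of polynomials $\phi_{rr'}=\phi_{r'r}$ of degree at most $2q-2$ such that

$$
\sum_{r'\ne r}\phi_{rr'}(t_i)\,\pi_{d_{r'}}(t_i)=0\qquad\text{for all }r\text{ and all }i\notin I.
$$

For each $r$, the polynomial on the left has degree less than $4bq\le n-|I|$, so it vanishes identically. A nonzero summand has degree in $[d_{r'},d_{r'}+2q-2]$, and these intervals are disjoint. Thus every $\phi_{rr'}$ is zero, which proves the claim.

Full row rank persists near $\mathbf C^0$ for all of the finitely many sets $I$. In a neighborhood of $\mathbf C^0$, the real solutions of (a) therefore form a smooth manifold $\mathscr M$. At each point of $\mathscr M$, any first-order change in the rows in $I$ can be compensated in the other rows. Hence $\mathbf C\mapsto\mathbf C_{I,:}$ is a submersion on $\mathscr M$, and the preimage of a null set is null in $\mathscr M$.

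*Step 3: almost every point of $\mathscr M$ satisfies (b).* Fix $\ell\in\mathscr L$ and a support $I$ with $\ell\le|I|\le b\ell$. The map

$$\Lambda:\mathbb C^{|I|\times2b}\to\mathbb C^{\ell\times2b},\qquad \Lambda(\mathbf C')=\mathbf V_\ell(:,I)\,\mathbf C',$$

is onto because the nodes are distinct. Let $Z$ consist of the matrices $[\mathbf y_1\ \cdots\ \mathbf y_{2b}]$ with $\sum_r\operatorname{rank}\mathbf H(\mathbf y_r)<b\ell/2$. It is a finite union of products of the sets in Lemma 4.1, so $\dim Z<b\ell$. Its codimension exceeds $2b\ell-b\ell\ge|I|$.

By Lemma 4.2 and Step 2, almost every $\mathbf C\in\mathscr M$ satisfies (b) for this $\ell$ and all $\mathbf w$ with support $I$. There are finitely many pairs $(\ell,I)$, so some $\mathbf C\in\mathscr M$ works for all of them. ∎

One further block handles vectors with larger support. Put

$$h=\lfloor m/2\rfloor,\qquad k=\lceil h/(bq)\rceil.$$

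**Lemma 4.4 (A Block for Dense Vectors).** *There is a real $h\times h\times n$ tensor $\mathcal G$ whose frontal slices have rank at most $k$, such that $\operatorname{rank}\mathcal G[\mathbf w]\ge h/2$ for all $\mathbf w\in\mathbb C^n$ with $\|\mathbf w\|_0>bq$.*

*Proof.* Split an $h\times kn$ Vandermonde matrix with distinct real nodes into blocks $\mathbf X_1,\dots,\mathbf X_n$ of width $k$. Set $\mathcal G_{:,:,i}=\mathbf X_i\mathbf Y_i^\top$, with $\mathbf Y_i\in\mathbb R^{h\times k}$ to be chosen.

If $|I|>bq$, then $k|I|\ge h$. Hence $(\mathbf Y_i)_{i\in I}\mapsto\sum_{i\in I}\mathbf X_i\mathbf Y_i^\top$, viewed as a complex linear map, is onto $\mathbb C^{h\times h}$. Matrices of rank at most $r$ have codimension $(h-r)^2$. Those of rank less than $h/2$ therefore have codimension greater than

$$h^2/4\ge m^2/36\ge n\ge|I|.$$

Apply Lemma 4.2 to each such $I$, with the vectorized $\mathbf Y_i$ as rows. Almost every choice of $\mathbf Y_1,\dots,\mathbf Y_n$ works. ∎

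Let $\mathbf v(t)=(1,t,\dots,t^{(q-1)/2})^\top$. For $0<\delta<1$, define $\mathcal A_\delta$ by

$$
(\mathcal A_\delta)_{:,:,i}=\left(\bigoplus_{r=1}^{2b}(\mathbf c_r)_i\,\mathbf v(\delta t_i)\mathbf v(\delta t_i)^\top\right)\oplus\ \delta^q\,\mathcal G_{:,:,i}. \tag{4.3}
$$

These slices have order $b(q+1)+h\le2m/5+m/2\le m$, and we pad them with zeros to size $n_1\times n_2$. In Lemma 4.5 and Theorem 4.1, $O(\cdot)$ refers to $\delta\to0$ with all other data fixed.

**Lemma 4.5 (A Good Transformation at Each Level).** *For $\mathcal A_\delta$,*

$$e_*(2b\ell)=O(\delta^\ell)\quad\text{for all }\ell\in\mathscr L,\qquad\text{and}\qquad e_*\big((2b+k)n\big)=0.$$

*Both bounds are achieved by real orthogonal transformations.*

*Proof.* Each slice in (4.3) has rank at most $2b+k$, so the identity transformation gives the second statement.

For the first, fix $\ell$ and let $K_r=\operatorname{span}\{\mathbf T^j\mathbf c_r:0\le j<\ell\}$. By Lemma 4.3(a), these spaces are mutually orthogonal. Let $\mathbf P_r$ be the orthogonal projector onto $K_r$, and put $\mathbf T_r=\mathbf P_r\mathbf T\mathbf P_r$. Induction on $j$ gives

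$$\mathbf T_r^j\mathbf c_r=\mathbf T^j\mathbf c_r\qquad(0\le j<\ell).$$

Index the rows and columns of each block from zero. The $(a,a')$ tube in block $r$ of $\mathcal A_\delta$ is $\delta^{a+a'}\mathbf T^{a+a'}\mathbf c_r$. Define $\mathcal B$ by replacing $\mathbf T$ with $\mathbf T_r$ in these tubes and replacing the block $\delta^q\mathcal G$ with zero. Then $\|\mathcal A_\delta-\mathcal B\|_F=O(\delta^\ell)$.

Choose an orthonormal basis of each $K_r$ consisting of eigenvectors of the symmetric matrix $\mathbf T_r$. If $\mathbf u\in K_r$ has eigenvalue $\tau$, then $\mathcal B[\mathbf u]$ vanishes outside block $r$. In that block it equals

$$(\mathbf u^\top\mathbf c_r)\,\mathbf v(\delta\tau)\mathbf v(\delta\tau)^\top.$$

We obtain at most $2b\ell$ orthonormal vectors, each with a slice of rank at most one. Every vector orthogonal to all $K_r$ gives a zero slice. Completing the basis yields an orthogonal matrix under which $\mathcal B$ has implicit rank at most $2b\ell$. ∎

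In the language of [1], level $\ell$ is reached by the $\star'_{\mathbf Q^H}$-SVD with truncation rank one and $p\le2b\ell$.

### 4.3. The Cost of a Single Transformation

**Theorem 4.1 (Lower Bound for $\mathcal A_\delta$).** *Under the assumptions of Section 4.2, let*

$$\mu=\min\left\{\frac{n\log b}{\log N},\ \frac mb\right\},$$

*and fix $\lambda\ge1$. For all sufficiently small $\delta$, no invertible matrix is $(\mu/60,\lambda)$-competitive for $\mathcal A_\delta$. If a fixed number of zero frontal slices is appended to $\mathcal A_\delta$, the same conclusion holds for unitary matrices.*

*Proof.* Put $R=\mu/60$. Suppose that $(R,\lambda)$-competitive matrices exist along a sequence $\delta\to0$. Scaling a row does not change implicit ranks, so we may assume that their rows $\mathbf w_i(\delta)^\top$ have unit length. After passing to a subsequence, each $\mathbf w_i(\delta)$ converges to a unit vector $\mathbf w_i$. We count the $\mathbf w_i$ according to the size of their support.

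*Supports in $[\ell,b\ell]$.* Fix $\ell\in\mathscr L$. By competitiveness and Lemma 4.5, there are tensors $\mathcal B_\delta$ with

$$
\sum_i\operatorname{rank}\mathcal B_\delta[\mathbf w_i(\delta)]\le2Rb\ell,
\qquad
\|\mathcal A_\delta-\mathcal B_\delta\|_F=O(\delta^\ell).
$$

In $\mathcal B_\delta[\mathbf w_i(\delta)]$, keep only the rows and columns with index $a\le(\ell-1)/2$ in each of the first $2b$ blocks. Divide each kept row and each kept column of index $a$ by $\delta^a$. These operations do not increase rank, and they magnify each entry by at most $\delta^{-(\ell-1)}$.

The same operations turn $\mathcal A_\delta[\mathbf w_i(\delta)]$ into exactly $\mathbf F_\ell(\mathbf w_i(\delta))$. The matrix obtained from $\mathcal B_\delta$ is therefore $\mathbf F_\ell(\mathbf w_i(\delta))+O(\delta)$, which converges to $\mathbf F_\ell(\mathbf w_i)$. Since rank is lower semicontinuous,

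$$\sum_i\operatorname{rank}\mathbf F_\ell(\mathbf w_i)\le2Rb\ell.$$

By Lemma 4.3(b), at most $4R$ of the $\mathbf w_i$ satisfy $\ell\le\|\mathbf w_i\|_0\le b\ell$.

*Supports larger than $bq$.* At the budget $(2b+k)n$, the optimal error is zero. Competitiveness gives

$$\sum_i\operatorname{rank}\mathcal A_\delta[\mathbf w_i(\delta)]\le R(2b+k)n.$$

Restrict to the block $\delta^q\mathcal G$, divide by $\delta^q$, and take the limit. This gives the same bound for $\sum_i\operatorname{rank}\mathcal G[\mathbf w_i]$. By Lemma 4.4, at most $2R(2b+k)n/h$ of the $\mathbf w_i$ satisfy $\|\mathbf w_i\|_0>bq$.

*The count.* All $n$ vectors $\mathbf w_i$ are nonzero, so each falls in one of these classes. Hence

$$n\le4R|\mathscr L|+\frac{2R(2b+k)n}{h}. \tag{4.4}$$

Use (4.1), (4.2), $h\ge m/3$, $k/h\le1/(bq)+1/h$, and $\mu\le N$. We obtain

$$
\frac1R\le\frac{8\log N}{n\log b}+\frac{12b}{m}+\frac{36}{N}\le\frac{56}{\mu}.
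$$

This contradicts $R=\mu/60$.

Now suppose that zero slices are appended and that the competing matrices are unitary. Lemma 4.5 still holds, and each transformed slice depends only on the first $n$ entries of the corresponding row. The limit matrix is unitary, so at least $n$ of its rows are nonzero on the first $n$ coordinates. Counting these restricted rows gives (4.4) again. ∎

Choosing $b$ gives the bound for every shape.

**Theorem 4.2 (Lower Bound for Every Shape).** *Let $n_1,n_2\ge1$, $n\ge2$ and $\lambda\ge1$. There is a real $n_1\times n_2\times n$ tensor such that, for every unitary $\mathbf M$, some integer $\kappa\ge1$ satisfies*

$$
e_{\mathbf M}\!\left(\frac{\Phi(m,n)}{480}\,\kappa\right)>\lambda\,e_*(\kappa).
$$

*If $n\le m^2/36$, the conclusion holds for every invertible $\mathbf M$.*

*Proof.* Write $\Phi=\Phi(m,n)$. If $\Phi<480$, take a tensor with one nonzero entry and $\kappa=1$. Otherwise $m,n\ge480$.

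Suppose first that $n\le m^2/36$. Put

$$x=\frac{m\log n}{n},\qquad y=\min\{3+\sqrt x,\ N/5\},$$

and let $b$ be the largest odd integer not exceeding $y$. Then $b\ge3$ and $b^2\ge b+2>y$. By Theorem 4.1, it suffices to show that both terms defining $\mu$ are at least $\Phi/8$.

If $x\le1$, then $m/b\ge m/4\ge\Phi/4$. If $x>1$, then $b\le4\sqrt x$ and $\log(2+x)\le2\sqrt x$, so

$$\frac mb\ge\frac{n}{\log n}\cdot\frac{\sqrt x}{4}\ge\frac\Phi8.$$

For the other term, there are again two cases. If $y=3+\sqrt x$, then $b^4\ge2+x$, so $n\log b/\log N\ge\Phi/4$. If $y=N/5$, then $b^6\ge N$, so $n\log b/\log N\ge n/6\ge\Phi/6$.

Now suppose that $n>m^2/36$, and put $n'=\lfloor m^2/36\rfloor$. For $m\ge480$ we have $n'/\log n'\ge m$, so $\Phi(m,n')=m\ge\Phi$. Use the construction above with $n'$ slices, append $n-n'$ zero slices, and apply the last sentence of Theorem 4.1. ∎

### 4.4. Tolerances Independent of the Dimensions

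The value of $\delta$ in Theorem 4.1 comes from a compactness argument and depends on the dimensions and on $\lambda$. We now show that a polynomial loss also occurs at fixed tolerances.

We use Kashin's theorem in the following form [17], [18, Lecture 4]. There is an absolute constant $\theta>0$ such that, for every $s$, some real orthogonal $s\times s$ matrix $\mathbf U$ satisfies

$$\|\mathbf z\|_1+\|\mathbf U\mathbf z\|_1\ge\theta\sqrt s\,\|\mathbf z\|_2\qquad\text{for all }\mathbf z\in\mathbb R^s. \tag{4.5}$$

After dividing $\theta$ by $\sqrt2$, the inequality also holds for complex $\mathbf z$. To see this, apply it to the larger of the real and imaginary parts.

**Theorem 4.3 (Two Fixed Tolerances).** *There is an absolute constant $c\in(0,1)$ with the following property. Let $m\ge2$, $s=\min\{n,\lfloor\sqrt{m/2}\rfloor\}$ and $0<\eta\le1$. There is a real $n_1\times n_2\times n$ tensor with*

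$$\|\mathcal A\|_F^2=1+\eta^2,\qquad e_*(s)\le\eta,\qquad e_*(2s^2)=0,$$

*such that every unitary $\mathbf M$ satisfies*

$$e_{\mathbf M}(cs^2)\ge c\qquad\text{or}\qquad e_{\mathbf M}(cs^3)\ge c\eta.$$

*Proof.* Let $\mathbf z$ denote the first $s$ entries of $\mathbf w$. Define $\mathcal A$, padded with zeros, by

$$
\mathcal A[\mathbf w]=\frac1{\sqrt s}\operatorname{diag}(\mathbf U\mathbf z)\ \oplus\ \frac\eta s\big(\operatorname{diag}(\mathbf z)\otimes\mathbf I_s\big).
$$

These matrices have order $s+s^2\le m$. The two blocks of $\mathcal A$ have Frobenius norms $1$ and $\eta$. The first block has implicit rank $s$ under $\mathbf U\oplus\mathbf I_{n-s}$, and the whole tensor has implicit rank at most $2s^2$ under the identity. This proves the statements about $e_*$.

Let $\mathbf M$ be unitary with rows $\mathbf w_i^\top$. Then $\|\mathbf z_i\|_2\le1$ and $\sum_i\|\mathbf z_i\|_2^2=s$. Take optimal approximations under $\mathbf M$ at the budgets $cs^2$ and $cs^3$. Denote the ranks of their $i$-th transformed slices by $r_i$ and $r_i'$, and the errors in those slices by $\epsilon_i$ and $\epsilon_i'$.

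For $\nu\times\nu$ matrices $\mathbf F,\mathbf F'$ with $\operatorname{rank}\mathbf F'\le r$, the Eckart–Young theorem and the Cauchy–Schwarz inequality bound the nuclear norm by

$$\|\mathbf F\|_*\le\sqrt r\,\|\mathbf F\|_F+\sqrt\nu\,\|\mathbf F-\mathbf F'\|_F.$$

Applying this to the two blocks gives

$$
\|\mathbf U\mathbf z_i\|_1\le\sqrt{r_i}+s\epsilon_i,
\qquad
\|\mathbf z_i\|_1\le\sqrt{r_i'/s}+s\epsilon_i'/\eta.
$$

Insert these bounds in (4.5), take the Euclidean norm over $i$, and divide by $s$. The result is

$$\theta\le2\sqrt c+e_{\mathbf M}(cs^2)+e_{\mathbf M}(cs^3)/\eta.$$

Any $c\in(0,1)$ with $2\sqrt c+2c\le\theta$ now works. ∎

Taking $\eta=c/(2\lambda)$ shows that no unitary matrix is $(cs/2,\lambda)$-competitive, and the two tolerances involved depend only on $\lambda$. The loss is of order $\sqrt n$ for cubic tensors. When $m\ge2n^2$, it is of the largest possible order, $n$.

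## 5. A Matching Transformation

We now show that Theorem 4.2 is sharp. Its proof suggests spreading the support sizes of the rows over many scales, so that few rows are expensive at any one accuracy. We start from a basis that is optimal for a large budget and split it into about $\log n$ groups. Each group is then mixed within cells of its own size.

To avoid any increase in error, the groups must share all approximation errors evenly. The following standard rounding argument, in the style of [16], provides such groups.

**Lemma 5.1 (Balanced Partition).** *Let $f_1,\dots,f_\nu$ be nonnegative functions on $\{1,\dots,n\}$, and let $L\ge1$ be an integer. After removing at most $L\nu$ indices, the rest can be split into $L$ groups $G$, each satisfying*

$$\sum_{i\in G}f_a(i)\le\frac1L\sum_{i=1}^nf_a(i)\qquad\text{for all }a.$$

*Proof.* Consider the nonnegative $n\times L$ matrices $(z_{i\ell})$ whose rows sum to one and which satisfy $\sum_iz_{i\ell}f_a(i)=\frac1L\sum_if_a(i)$ for all $\ell$ and $a$. They form a bounded polytope that contains the constant matrix $1/L$.

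A vertex has at most $n+L\nu$ nonzero entries, because that is the number of equations. Every row has a nonzero entry, so at most $L\nu$ rows have more than one. Remove those indices, and assign each other $i$ to the group $\ell$ with $z_{i\ell}=1$. ∎

**Construction 5.1 (Multiscale Transformation).** The input is a tensor $\mathcal A$ with $n\ge8$ and $1<x<n$, where $x=m\log n/n$.

1. Put $L=\lfloor\frac13\log n\rfloor$ and $J=\lceil\log(xn)\rceil$. For $0\le j\le J$, choose $\mathcal B_j$ attaining $e_*(2^j)$. Let $S_j$ be the kernel of $\mathbf w\mapsto\mathcal B_j[\mathbf w]$.

2. Let $\mathbf u_1^\top,\dots,\mathbf u_n^\top$ be the rows of a unitary matrix under which $\mathcal B_J$ has implicit rank at most $2^J$. Put $k_i=\operatorname{rank}\mathcal B_J[\mathbf u_i]$, so that $\sum_ik_i\le2xn$.

3. Apply Lemma 5.1 to the $J+3$ functions
$$i\mapsto1,\qquad i\mapsto k_i,\qquad i\mapsto\|(\mathcal A-\mathcal B_j)[\mathbf u_i]\|_F^2\quad(0\le j\le J).$$
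Call the removed set $E$, and label the groups $G_{L+1},\dots,G_{2L}$.

4. Split each $G_\ell$ into $\lceil|G_\ell|/2^\ell\rceil$ cells of size at most $2^\ell$.

5. For each cell $D$, let $V_D=\operatorname{span}\{\mathbf u_i:i\in D\}$. Choose an orthonormal basis of $V_D$ that contains a basis of each of the nested subspaces $V_D\cap S_0\cap\dots\cap S_j$.

6. Let the rows of $\mathbf M$ be the transposes of these basis vectors and of the $\mathbf u_i$ with $i\in E$.

The resulting matrix $\mathbf M$ is unitary.

**Theorem 5.1 (Matching Upper Bound).** *There is an absolute constant $C$ such that every $n_1\times n_2\times n$ tensor with $n\ge2$ has a unitary $\mathbf M$ satisfying*

$$e_{\mathbf M}\big(C\,\Phi(m,n)\,\kappa\big)\le e_*(\kappa)\qquad\text{for all integers }\kappa\ge1.$$

*Proof.* All implied constants in this proof are absolute. If $n<8$ or $\Phi(m,n)=N$, Theorem 3.1 suffices. Otherwise

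$$\Phi(m,n)=\frac n{\log n}\log(2+x)<\min(m,n),$$

which implies $1<x<n$. Take $\mathbf M$ from Construction 5.1. Then $L\ge\frac16\log n$ and $|E|\le L(J+3)=O(\log^2n)$.

If $\kappa\ge xn$, then $\rho_{\mathbf M}(\mathcal A)\le mn\le\kappa n/\log n$, so $\mathcal A$ can be stored exactly. For smaller budgets, rounding up to a power of two costs at most a factor of two. We may therefore assume that $\kappa=2^j$ with $j\le J$.

*The approximation.* Call the group $G_\ell$

- *short* if $2^\ell\le\kappa/x$,
- *intermediate* if $\kappa/x<2^\ell\le\kappa$,
- *long* if $2^\ell>\kappa$.

If no group is short, take $\mathcal B=\mathcal B_j$. Otherwise define $\mathcal B$ through the rows $\mathbf w^\top$ of $\mathbf M$ by

$$
\mathcal B[\mathbf w]=
\begin{cases}
\mathcal B_J[\mathbf w]&\text{if }\mathbf w\text{ comes from a short group},\\
\mathcal B_j[\mathbf w]&\text{if }\mathbf w\text{ comes from another group},\\
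\mathcal A[\mathbf w]&\text{if }\mathbf w\text{ comes from }E.
\end{cases}
$$

*The error.* If no group is short, the error equals $e_*(\kappa)$. Suppose that $t\ge1$ groups are short. The rows coming from $G_\ell$ form an orthonormal basis of $\operatorname{span}\{\mathbf u_i:i\in G_\ell\}$. Step 3 therefore gives

$$
\|\mathcal A-\mathcal B\|_F^2\le\frac tL\,e_*(2^J)^2+\frac{L-t}L\,e_*(2^j)^2\le e_*(\kappa)^2.
$$

It remains to bound the contributions to $\rho_{\mathbf M}(\mathcal B)$.

*Short groups.* For $\mathbf w\in V_D$, the rank of $\mathcal B_J[\mathbf w]$ is at most $\sum_{i\in D}k_i$. Thus $G_\ell$ contributes at most

$$2^\ell\sum_{i\in G_\ell}k_i\le2^\ell\cdot\frac{2xn}L.$$

Summing over $2^\ell\le\kappa/x$ gives at most $4\kappa n/L$.

*Intermediate groups.* There are at most $1+\log x$ of these. Each has at most $n/L$ rows, and each row contributes at most $\kappa$ by Lemma 2.1. The total is at most $(1+\log x)\kappa n/L$.

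*Long groups.* By Lemma 2.1, $S_0\cap\dots\cap S_j$ has codimension less than $2\kappa$. By Step 5, fewer than $2\kappa$ rows in each cell give a nonzero slice of $\mathcal B_j$. A cell therefore contributes at most $2\kappa^2$.

Since $L2^\ell\le2^{3L}\le n$, the group $G_\ell$ has at most $2n/(L2^\ell)$ cells. Summing over $2^\ell\ge2\kappa$ gives at most $4\kappa n/L$.

*Removed indices.* If no group is short, they contribute at most $\kappa|E|=O(\kappa\log^2n)$. If some group is short, then $\kappa\ge2^{L+1}x\ge n^{1/3}x$. In that case they contribute at most

$$m|E|=\frac{xn}{\log n}\,|E|=O(\kappa n^{2/3}\log n).$$

Both bounds are $O(\kappa n/\log n)$.

Adding the four contributions gives

$$\rho_{\mathbf M}(\mathcal B)=O\!\left(\frac{\kappa n}{\log n}\,(1+\log x)\right)=O\big(\Phi(m,n)\,\kappa\big),$$

as required. ∎

## 6. Conclusions

The Eckart–Young theorem for projected products gives optimality for each fixed transformation. We determined how much of this optimality one transformation can retain when it must compete with all unitary transformations at every accuracy. By Theorems 4.2 and 5.1, the best worst-case factor in implicit rank for a unitary transformation is $\Theta(\Phi(m,n))$, whatever multiple of the optimal error is allowed. The mode-3 singular vectors attain this order when $m=O(n/\log n)$, or when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. For cubic tensors, they miss it by a factor of order $\log n/\log\log n$.

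These are worst-case statements, so they do not conflict with the good performance of $\mathbf U_3$ on the data in [1]. They show that a general near-optimality guarantee requires the transformation to depend on the target accuracy or rank, as it does in [4].

Two questions remain open. The first is the exact factor for cubic tensors at tolerances independent of $n$, which our results place between the orders $\sqrt n$ and $n\log\log n/\log n$. The second is whether a transformation with the guarantee of Theorem 5.1 can be computed in polynomial time.
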